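\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Local Differential Privacy for Linear Sensors:\\ How Much Can Be Gained over Gaussian Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $m$ sensors holds one linear measurement of a source vector on $n$ locations, and everything the sensors say must hide movements of the sources of size $\alpha$. For every measurement matrix, we compare arbitrary nonlinear, fully interactive protocols with the addition of independent Gaussian noise. Error is measured under a Gaussian prior that is at least as wide as $\alpha/\epsilon$ and is concentrated on the protected source vectors. Given any $\epsilon$-differentially private protocol with $\epsilon\le1$, we show that a single Gaussian mechanism calibrated to $\alpha/\epsilon$ estimates every linear functional as accurately, up to an absolute constant. Gaussian mechanisms are also optimal, up to an absolute constant, among protocols that share their relative entropy guarantee at all radii. Under $(\epsilon,\delta)$-privacy with $\delta\lesssim\epsilon/(m\log m)$, a protocol can gain a factor of at most $O(\sqrt n)$, and for a diffusion on a graph this is attained up to logarithms. The method also determines the optimal Earth Mover error for $k$ unseparated heat sources on a fine grid in the interval. For fixed $k$ and diffusion time it is of order $(\alpha/\epsilon)^{1/(2k-1)}$.
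\end{abstract}

\section{Introduction}

Picture a room lined with thermometers, each of which sees a blurred image of the people inside. A trusted technician could collect the readings, undo the blur, and only then add the little noise needed to hide exactly where each person stands. Thermometers that trust nobody seem forced to work in the opposite order. They add noise first, and undoing the blur amplifies it. Yet their readings are highly redundant, and they can talk to one another. Could they use that redundancy to undo the blur \emph{before} paying for privacy?

This question comes from the \textbf{computational cloaking} problem of Gilbert and McMillan \cite{GM}. They ask for a local privatisation algorithm and a recovery algorithm that together hide the exact positions of the sources and reveal their vicinity. Their sensors add Gaussian noise, and their lower bound is for that noise. It leaves open whether the effect of ill-conditioning on the error belongs to the mechanism or to the problem. We bound the possible improvement over Gaussian noise for every matrix and every interactive protocol.

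\subsection{Source Localization}

Source vectors lie in an affine space $\bar f+E\subseteq\R^n$, where $E$ is a $d$-dimensional subspace with a norm $\|\cdot\|$. In the main example the $n$ coordinates are the points of a metric space, $E$ consists of the vectors with sum zero, and $\|f-f'\|$ is the Earth Mover Distance (EMD). The general results hold for any norm. We write $|\cdot|_p$ for the $\ell_p$ norm.

The readings are $y=Mf$. Sensor $i$ knows only the number $y_i=\ip{g_i}{f}$, where $g_i$ is the $i$th row of $M$. We discard rows that vanish on $E$, and identify $g_i$ with its projection to $E$ when it acts on $E$. Nothing else is assumed about $M$. In particular $m$ may be far larger than $n$, so that the readings satisfy many exact linear relations.

\subsection{Differential Privacy}

A \emph{protocol} $\Pi$ runs on a public blackboard. The messages so far determine whether it halts, tosses a public coin, or asks a sensor to speak. A sensor's message is a measurable randomised function of its own reading and the blackboard. Sensors may speak any number of times. Messages come from countable alphabets, so real outputs are rounded as finely as one likes. The protocol halts almost surely for every $y\in\R^m$. The probability of a transcript $\omega$ then has the form
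\begin{equation}\label{product}
P[y](\omega)=q_0(\omega)\prod_{i=1}^m q_i(\omega,y_i),\qquad 0\le q_i\le1 .
\end{equation}
We write $P_f=P[Mf]$. For a distribution $R$ and a function $Q\ge0$, let $D(R\|Q)=\sum_\omega R(\omega)\log(R(\omega)/Q(\omega))$.

\begin{defn}
Let $\Omega\subseteq\bar f+E$ be convex. A protocol is \emph{$(\epsilon,\delta)$-private at radius $\alpha$ on $\Omega$} if
\[P_f(S)\le e^{\epsilon}P_{f'}(S)+\delta\]
for all events $S$ and all $f,f'\in\Omega$ with $\|f-f'\|\le\alpha$. It is \emph{$\rho$-private at all radii} if $D(P_f\|P_{f'})\le\|f-f'\|^2/(2\rho^2)$ for all $f,f'\in\bar f+E$.
\end{defn}

Privacy is required of the whole transcript. This is the guarantee that \cite{GM} prove for their mechanism, although their problem statement displays it one sensor at a time. The second notion is a relative entropy form of metric privacy \cite{CABP}.

\subsection{Computational Cloaking by Arbitrary Protocols}

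Our main result is Theorem \ref{main}. It concerns a Gaussian prior that is at least as wide as the privacy radius and is concentrated on $\Omega$. Take $\epsilon\le1$ and $\rho=\alpha/\epsilon$. Given a protocol, the theorem finds one Gaussian mechanism, $\rho$-private at all radii, that competes with it on all linear functionals at once. The largest factor by which the protocol can have smaller error is as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Privacy of the protocol & Gain over Gaussian noise\\
\hline\hline
$\rho$-private at all radii & $O(1)$\\
$(\epsilon,0)$-private at radius $\alpha$ & $O(1)$\\
$(\epsilon,\delta)$-private at radius $\alpha$, $\delta\lesssim\epsilon/(m\log m)$ & $O(\sqrt d)$\\
\hline
\end{tabular}
\end{center}

The implied constants are absolute. They do not depend on the condition number, the number of sensors or the number of rounds. The last row is tight up to logarithms (Theorem \ref{folding}), so redundancy can be exploited, but not under the first two notions. In Section \ref{line} the same method gives the optimal error for sparse heat sources, with no prior.

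\subsection{Related Work}

With a trusted curator, the geometry of linear queries was studied by Hardt and Talwar \cite{HT}, and the near-optimality of correlated Gaussian noise was proved in \cite{NTZ,NT}. Edmonds, Nikolov and Ullman \cite{ENU} characterise linear queries in the non-interactive local model. In these works a party sees entire records and can transform them before adding noise, which our sensors cannot do. Optimising a Gaussian covariance by convex duality, as in Lemma \ref{dual}, is a familiar step \cite{NT,DA}.

Lower bounds for interactive local protocols, such as \cite{BNO,DR,JMNR,BCO}, use inputs that are independent, or independent given a parameter. Dependent inputs have been treated in particular models, including graphs \cite{ELRS} and vertically partitioned statistics \cite{AG,ACC}. We know of no earlier bound that covers arbitrary linear dependence between the parties. The product form \eqref{product} is the rectangle property of communication complexity, and Lemma \ref{transfer} can be seen as an averaged relative of the cut-and-paste lemma \cite{BJKS}. Lemma \ref{uncertainty} adapts the proof of the van Trees inequality \cite{GL}. The protocol of Theorem \ref{folding} combines subsampling with the modular encoding ideas of K\"orner and Marton \cite{KM} and Boufounos \cite{Bou}.

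Recovery of unseparated sources under a given noise model is well studied \cite{ETTTT,HK,WY}, and the exponent $1/(2k-1)$ is known from \cite{HK,WY}. The new part of Theorem \ref{sparse} is that no protocol in its privacy range improves on it.

\section{Privacy of Measurements and Their Marginals}

\subsection{The Gaussian Mechanism}

For $\rho>0$, define the compact convex set
\[\W_\rho=\Big\{w\in[0,\infty)^m:\ \sum_i w_i\ip{g_i}{u}^2\le\|u\|^2/\rho^2\ \text{ for all }u\in E\Big\}.\]
In the \emph{Gaussian mechanism with weights} $w\in\W_\rho$, sensor $i$ releases $y_i+N(0,1/w_i)$, and is silent if $w_i=0$. This mechanism is $\rho$-private at all radii. For $\epsilon<1$ and $\delta>0$ it is $(\epsilon,\delta)$-private at radius $\alpha$ whenever $\rho>\alpha\sqrt{2\log(1.25/\delta)}/\epsilon$ \cite[Theorem A.1]{DwR}. The mechanism of \cite{GM} has equal weights.

\subsection{Replacing a Perturbation by One with Similar Marginals}

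By \eqref{product}, the log-likelihood of a transcript is a sum over the sensors. Its average over a random source vector therefore depends only on the $m$ marginal laws of the readings. We use this to pass from a perturbation that privacy forces the protocol to ignore, to a much larger one that looks similar at each sensor.

To avoid logarithms of zero, fix a source vector $v$, put $\zeta=10^{-6}/m$, and pad the likelihood:
\[\tilde P[y](\omega)=q_0(\omega)\prod_i\big(q_i(\omega,y_i)+\zeta\,q_i(\omega,\ip{g_i}{v})\big),\qquad\tilde P_f=\tilde P[Mf].\]
Expanding the product gives
\begin{equation}\label{pad}
\tilde P[y]\ge P[y],\qquad\tilde P[y]\ge\zeta^mP_v,\qquad\sum_\omega\tilde P[y](\omega)=(1+\zeta)^m\le e^{10^{-6}}.
\end{equation}
For a random source vector $F$, let $\Gamma_F(\omega)=\exp\E\log\tilde P_F(\omega)$. Then $D(R\|\Gamma_F)=\E D(R\|\tilde P_F)$.

\begin{lemma}\label{transfer}
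Let $F,F'$ be random source vectors, and let $\mu_i,\mu_i'$ be the laws of $\ip{g_i}{F},\ip{g_i}{F'}$. Suppose that $\mu_i'\le4\mu_i$ for every $i$, and that $D(R\|\Gamma_F)\le3$ for a distribution $R$. Then
\[\sum_\omega\sqrt{R(\omega)}\;\E\sqrt{P_{F'}(\omega)}\ge10^{-3}.\]
\end{lemma}

\begin{proof}
Let $Y\in\R^m$ have independent coordinates with laws $(4\mu_i-\mu_i')/3$. It need not be a physically possible vector of readings. Put $\Gamma=\exp\E\log\tilde P[Y]$. Since $\log\tilde P$ is a sum over sensors of terms that are bounded above,
\[\Gamma_F=\Gamma_{F'}^{1/4}\,\Gamma^{3/4}.\]
By Jensen's inequality and \eqref{pad}, $\sum_\omega\Gamma(\omega)\le e^{10^{-6}}$, so $D(R\|\Gamma)\ge-10^{-6}$. Hence
\[D(R\|\Gamma_{F'})=4D(R\|\Gamma_F)-3D(R\|\Gamma)\le12+3\cdot10^{-6}.\]
Jensen's inequality now gives $\sum_\omega\sqrt{R\,\Gamma_{F'}}\ge e^{-D(R\|\Gamma_{F'})/2}\ge0.0024$. Finally,
\[\sqrt{\Gamma_{F'}}\le\E\sqrt{\tilde P_{F'}}\le\E\sqrt{P_{F'}}+\E\sqrt{\tilde P_{F'}-P_{F'}},\]
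and by \eqref{pad} the last term has $\ell_2$ norm at most $0.0011$. Apply the Cauchy--Schwarz inequality to that term.
\end{proof}

\subsection{Perturbations That a Private Protocol Ignores}

We use the Gaussian concentration inequality \cite[Theorem 5.5]{BLM}: if $\xi$ is a standard Gaussian vector and $H$ is $1$-Lipschitz, then $\E e^{H(\xi)-\E H(\xi)}\le e^{1/2}$. We also use group privacy. Suppose that $\Pi$ is $(\epsilon,\delta)$-private at radius $\alpha$ on $\Omega$, with $\epsilon\le1$ and $\rho=\alpha/\epsilon$. Cutting the segment between $f,f'\in\Omega$ into steps of length at most $\alpha$ gives
\begin{equation}\label{group}
P_f(S)\le e^{\kappa}\big(P_{f'}(S)+\delta/\epsilon\big),\qquad\kappa=1+\|f-f'\|/\rho .
\end{equation}

\begin{lemma}\label{reference}
There is an absolute constant $c_1>0$ with the following property. Let $\Pi$ be as above, let $v\in\Omega$, let $X$ be a random vector in $E$, and put $p=\Prob(v+X\notin\Omega)$.
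\begin{enumerate}
\item[(i)] If $\E\|X\|\le\rho$, $\E e^{\|X\|/\rho}\le5$ and $p+\delta/\epsilon\le c_1/(m\log2m)$, then $D(P_v\|\Gamma_{v+X})\le3$.
\item[(ii)] Suppose $\delta=0$ and $X=\rho B\xi$, where $\xi$ is standard Gaussian in $\R^d$ and $B$ is linear with $\|Bx\|\le|x|_2$ for all $x$. If $p\le c_1/(d+m\log2m)$, then $D(R\|\Gamma_{v+X})\le3$ for some distribution $R$.
\end{enumerate}
\end{lemma}

In (ii) the norm of $X$ can be as large as $\rho\sqrt d$, far beyond the reach of \eqref{group}.

\begin{proof}
Note that $m\log(1/\zeta)\le20m\log2m$.

(i) Fix $X$ with $v+X\in\Omega$, let $\kappa=1+\|X\|/\rho$, and let $S=\{\omega:P_{v+X}(\omega)<e^{-\kappa}P_v(\omega)/2\}$. By \eqref{group}, $P_v(S)\le2e^\kappa\delta/\epsilon$. Outside $S$ we have $\log(P_v/\tilde P_{v+X})\le\kappa+\log2$. For all $X$ and $\omega$, the same logarithm is at most $m\log(1/\zeta)$, by \eqref{pad}. Therefore
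\[D(P_v\|\Gamma_{v+X})\le2+\log2+m\log(1/\zeta)\,(10e\,\delta/\epsilon+p)\le3\]
when $c_1$ is small.

(ii) Fix $\omega$ with $P_v(\omega)>0$, and let $\ell(f)=\log P_f(\omega)$. By \eqref{group}, $|\ell(f)-\ell(f')|\le1+\|f-f'\|/\rho$ on $\Omega$. The function
\[H(f)=\inf_{f'\in\Omega}\{\ell(f')+\|f-f'\|/\rho\}\]
is $1/\rho$-Lipschitz on $\bar f+E$ and satisfies $\ell-1\le H\le\ell$ on $\Omega$. Also $H(v+X)\le\ell(v)+|\xi|_2$. By \eqref{pad},
\[\log\tilde P_{v+X}(\omega)\ge H(v+X)-\mathbf 1\{v+X\notin\Omega\}\big(m\log(1/\zeta)+|\xi|_2\big).\]
The subtracted term has mean at most $pm\log(1/\zeta)+\sqrt{pd}\le1$. Since $H(v+X)$ is a $1$-Lipschitz function of $\xi$,
\[\Gamma_{v+X}(\omega)\ge e^{-1+\E H(v+X)}\ge e^{-3/2}\,\E e^{H(v+X)}\ge e^{-5/2}\,\E\big[P_{v+X}(\omega)\mathbf 1\{v+X\in\Omega\}\big].\]
If $P_v(\omega)=0$, the right side vanishes and the bound is trivial. Summing over $\omega$ gives $\sum_\omega\Gamma_{v+X}(\omega)\ge e^{-5/2}(1-p)\ge e^{-3}$. Take $R$ proportional to $\Gamma_{v+X}$.
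\end{proof}

\section{Recovery Error for General Matrices}

Let $f\sim N(\bar f,\Lambda)$, where $\Lambda$ is positive definite on $E$. After the Gaussian mechanism, the posterior covariance is
\[S_w=\Big(\Lambda^{-1}+\sum_iw_ig_ig_i^\top\Big)^{-1}\quad\text{on }E.\]
The posterior mean $\hat f_w$ is a Tikhonov regularised least squares estimate. For $c\in E$, it estimates $\ip cf$ with expected absolute error $\err_w(c)=\sqrt{2\ip{c}{S_wc}/\pi}$. For a protocol we put
\[\err_\Pi(c)=\inf_{\hat\theta}\E\big[\,|\hat\theta(\omega)-\ip cf|\;\mathbf 1\{f\in\Omega\}\big].\]
The indicator only makes the protocol's task easier. We need two assumptions, in which $c_0>0$ is a small absolute constant.
\begin{enumerate}
\item[(A1)] $\ip{u}{\Lambda^{-1}u}\le\|u\|^2/\rho^2$ for all $u\in E$.
\item[(A2)] $N(\bar f,2\Lambda)$ gives mass at most $c_0/(d+m\log2m)$ to the complement of $\Omega$.
\end{enumerate}
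The first says that the prior does not already locate the sources more precisely than $\rho$. The second says that plausible sources are protected, and it is vacuous when $\Omega=\bar f+E$.

\begin{defn}
Let $\gamma(M)$ be the least $\gamma$ with the following property. For every probability measure $\nu$ on the unit ball of $E$, there is a centred Gaussian vector $X$ in $E$ with $\E\|X\|^2\le\gamma^2$ and $\E\ip{g_i}{X}^2\ge\int\ip{g_i}{u}^2d\nu(u)$ for all $i$.
\end{defn}

Let $\Sigma_\nu=\int uu^\top d\nu(u)$. A functional $\varphi$ of dual norm at most one has $\ip{\varphi}{\Sigma_\nu\varphi}\le1$, so
\begin{equation}\label{ellipsoid}
\|\Sigma_\nu^{1/2}x\|\le|x|_2\qquad(x\in E).
\end{equation}
Taking $X\sim N(0,\Sigma_\nu)$ shows that $\gamma(M)\le\sqrt d$, and that $\gamma(M)\le1$ if the norm comes from an inner product. Taking $\nu$ to be a point mass at a maximiser of $\ip{g_1}{u}$ shows that $\gamma(M)\ge1$.

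\begin{thm}\label{main}
There are absolute constants $c_0,C>0$ such that the following holds for every matrix $M$, every norm and every protocol $\Pi$. Assume {\rm(A1)} and one of the following.
\begin{enumerate}
\item[(a)] $\Pi$ is $\rho$-private at all radii, and $\Omega=\bar f+E$.
\item[(b)] $\Pi$ is $(\epsilon,0)$-private at radius $\alpha$ on $\Omega$, where $0<\epsilon\le1$ and $\rho=\alpha/\epsilon$, and {\rm(A2)} holds.
\item[(c)] As in {\rm(b)}, but $\Pi$ is only $(\epsilon,\delta)$-private, with $\delta\le c_0\epsilon/(m\log2m)$.
\end{enumerate}
Put $K=C$ in cases {\rm(a)} and {\rm(b)}, and $K=C\gamma(M)$ in case {\rm(c)}. Then there is a single $w\in\W_\rho$ such that
\[\err_w(c)\le K\err_\Pi(c)\qquad\text{for all }c\in E.\]
\end{thm}

The proof is in the Appendix. In case (a) the Gaussian mechanism belongs to the class with which it is compared, so it is optimal there up to $C$. In case (c) with $\epsilon<1$ and $\delta>0$, dividing $w$ by $O(\log(1/\delta))$ puts it in the class, at a further cost of $O(\sqrt{\log(1/\delta)})$ in the error. Gaussian noise is not purely private, so case (b) is a lower bound. We do not claim that a purely private protocol always attains it.

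\begin{cor}\label{emd}
Let $w$ and $K$ be as in Theorem \ref{main}, and let $\hat f\in\bar f+E$ be any estimate computed from the transcript. Then
\[\E|\hat f_w-f|_2^2\le\tfrac\pi2K^2\,\E\big[|\hat f-f|_2^2\,\mathbf 1\{f\in\Omega\}\big].\]
If $\|\cdot\|$ is the EMD of a path or a tree, then
\[\E\|\hat f_w-f\|\le K\,\E\big[\|\hat f-f\|\,\mathbf 1\{f\in\Omega\}\big].\]
For the EMD of any $n$-point metric, the same holds with $O(K\log n)$ in place of $K$.
\end{cor}

\begin{proof}
For the first claim, square the inequality of the theorem and sum over an orthonormal basis of $E$. On a tree, $\|u\|=\sum_e|\ip{c_e}{u}|$, where $c_e$ is the length of the edge $e$ times the indicator of one side of $e$. Summing over $e$ gives the second claim. Every $n$-point metric is dominated by a random tree metric with expected stretch $O(\log n)$ \cite{FRT}. The corresponding norms satisfy $\|u\|\le\E_{\rm tree}\|u\|_{\rm tree}\le O(\log n)\|u\|$. Average the tree inequality, using the same $w$ for every tree.
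\end{proof}

\section{Diffusion on the Unit Interval}\label{line}

As in \cite{GM}, the sources lie on $\{1/n,\dots,1\}$ and the norm is the EMD. The sensor at $z_i\in[0,1]$ has row
\[g_i(x)=e^{-(x-z_i)^2/4T}.\]
We call this matrix $A$. The usual normalising factor is omitted, since a sensor can rescale its own reading. For $A$, the factor in Theorem \ref{main}(c) is bounded independently of the discretisation.

\begin{prop}\label{gammaheat}
If $n^{-2}\le T\le1/64$, then $\gamma(A)=O(T^{-1/4})$, for any number and placement of sensors in $[0,1]$.
\end{prop}

\begin{proof}
Let $s=\sqrt T$ and $\ell=\lceil ns\rceil/n\in[s,2s]$. Consider the grid points $x_j=1/n+j\ell$ for $0\le j\le J$, where $J=\lfloor(1-1/n)/\ell\rfloor$, so that $3\le J\le1/s$. Each $z_i$ is within $6s$ of three consecutive $x_j$. At those points $g_i\ge e^{-9}$, and the second difference of $\log g_i$ is $-\ell^2/2T\le-1/2$. Hence there is $j(i)$ with
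\[|x_{j(i)}-z_i|\le6s,\qquad|g_i(x_{j(i)})-g_i(x_{j(i)+1})|\ge e^{-9}/4.\]

The unit ball is the convex hull of the vectors $\pm u_x$, where $u_x=n(e_x-e_{x+1/n})$. By convexity we may assume that $\nu$ is carried by the $u_x$, and we regard it as a law for $x$. Bounding the derivative of $g_i$ gives $|\ip{g_i}{u_x}|=O(s^{-1}e^{-|x-x_{j(i)}|/s})$. Put $\beta_j=\int e^{-2|x-x_j|/s}d\nu(x)$, so that $\sum_j\beta_j=O(1)$. With independent standard Gaussians $\xi_j$ and a large absolute constant $C'$, let
\[X=\frac{C'}{s}\sum_{j<J}\sqrt{\beta_j}\,\xi_j\,(e_{x_j}-e_{x_{j+1}}).\]
The term $j(i)$ alone gives $\E\ip{g_i}{X}^2\ge\int\ip{g_i}{u}^2d\nu$. Finally, $(\E\|X\|^2)^{1/2}\le2C'\sum_j\sqrt{\beta_j}=O(\sqrt J)$.
\end{proof}

The lemmas of Section 2 do not need a Gaussian prior. We now apply them to sparse sources.

\begin{thm}\label{sparse}
Fix $k\ge1$ and $T>0$. There are constants $c,C'>0$, depending only on $k$ and $T$, such that the following holds. Let $\Omega$ be the set of probability vectors on the grid, let $0<\epsilon\le1$ and $\rho=\alpha/\epsilon\le c$, and let $n\ge C'\rho^{-1/(2k-1)}$.
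\begin{enumerate}
\item[(i)] Place any $m$ sensors in $[0,1]$. Let $\Pi$ be $(\epsilon,\delta)$-private at radius $\alpha$ on $\Omega$, with $\delta\le c_0\epsilon/(m\log2m)$. For every estimate $\hat f\in\Omega$ there is a $k$-sparse $f\in\Omega$ with $\E_f\|\hat f-f\|\ge c\rho^{1/(2k-1)}$.
\item[(ii)] If $m\ge2k$ and $z_i=i/m$, a one-round $(\epsilon,0)$-private protocol achieves $\E_f\|\hat f-f\|\le C'\rho^{1/(2k-1)}$ for every $k$-sparse $f\in\Omega$.
\end{enumerate}
\end{thm}

For comparison, a trusted curator who knows $f$ achieves error $O(k\rho\log(1/\rho))$, by running the exponential mechanism \cite{MT} on a $\rho$-net of the $k$-sparse vectors.

\begin{proof}
Implied constants depend on $k$ and $T$.

(i) Let $h$ be a multiple of $1/n$ that is comparable to a small constant times $\rho^{1/(2k-1)}$. Let $f$ and $f'$ be the positive and negative parts of
\[2^{-(2k-2)}\sum_{j=0}^{2k-1}(-1)^j\binom{2k-1}{j}e_{1/n+jh}.\]
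They are $k$-sparse probability vectors with $\|f-f'\|\ge h$. Since $\ip{g_i}{f-f'}$ is a finite difference of order $2k-1$, it is $O(h^{2k-1})$.

Fix three equally spaced grid points with spacing at least $1/4$. By the second difference argument above, each $g_i$ differs by at least a positive constant between two of them, say $x_i$ and $x_i'$. Let $U$ be uniform on the triangle of probability vectors carried by the three points, and let $\bar U$ be its centre. Put
\[F=(1-\rho)f+\rho U,\qquad F'=(1-\rho)f'+\rho(U+\bar U)/2.\]
Choose $t_i$ with $\rho t_i(g_i(x_i)-g_i(x_i'))=(1-\rho)\ip{g_i}{f'-f}$. The choice of $h$ ensures $|t_i|\le1/6$. Then
\[\ip{g_i}{F'}=\ip{g_i}{(1-\rho)f+\rho U_i},\qquad U_i=(U+\bar U)/2+t_i(e_{x_i}-e_{x_i'}).\]
The vector $U_i$ is uniform on a triangle of half the size, contained in the original one. So the law of $\ip{g_i}{F'}$ is at most $4$ times that of $\ip{g_i}{F}$.

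We have $F\in\Omega$ and $\|F-f\|\le\rho$. Lemma \ref{reference}(i) with $v=f$, followed by Lemma \ref{transfer}, shows that $Q=\E P_{F'}$ satisfies $\sum_\omega\sqrt{P_fQ}\ge10^{-3}$. By Cauchy--Schwarz, $\sum_\omega\min(P_f,Q)\ge5\cdot10^{-7}$. Since $\|F'-f'\|\le\rho$, \eqref{group} gives $Q(S)\le e^2(P_{f'}(S)+\delta/\epsilon)$. For $S=\{\|\hat f-f\|<h/2\}$ and small $c_0$, we obtain
\[P_f(S^c)+e^2P_{f'}(S)\ge4\cdot10^{-7}.\]
So under $f$ or under $f'$, the error is at least $h/2$ with constant probability.

(ii) Use $2k$ sensors with common spacing $b=\lfloor m/2k\rfloor/m\ge1/4k$, and relabel their rows $g_0,\dots,g_{2k-1}$. Each adds Laplace noise of scale $2kL\rho$, where $L$ is the Lipschitz constant of the kernel, and rounds to a multiple of $\rho$. This is $(\epsilon,0)$-private. Let $\hat f$ be a $k$-sparse probability vector that best fits the outputs in $\ell_\infty$. Then $\eta=\max_j|\ip{g_j}{\hat f-f}|$ has mean $O(\rho)$.

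Now $g_j(x)$ is a known constant times $g_0(x)t(x)^j$, where $t(x)=e^{bx/2T}$. Multiply $f$ and $\hat f$ by $g_0$, normalise them, and push them forward by $t$. The results are $k$-atomic distributions on a bounded interval whose first $2k-1$ moments agree to within $O(\eta)$. By \cite[Proposition 1]{WY}, such distributions are at EMD $O(\eta^{1/(2k-1)})$. Since $t^{-1}$ and $1/g_0$ are Lipschitz and $g_0$ is bounded above and below, undoing these operations increases the EMD by at most a constant factor. Jensen's inequality finishes the proof.
\end{proof}

\section{Diffusion on Graphs}

Let $G$ be a connected unweighted graph on $n$ vertices, with its shortest path metric and the associated EMD. Its Laplacian $L$ has eigenvalues $0=s_1<s_2\le\dots\le s_n$. The unit ball is the convex hull of the vectors $e_x-e_{x'}$ with $x,x'$ adjacent. So the prior $\Lambda=\lambda^2I$ satisfies (A1) whenever $\lambda\ge\sqrt2\rho$. We use such a prior throughout this section.

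On a symmetric graph, the equal weights of \cite{GM} are the right choice, and the spectrum gives the error.

\begin{cor}
Let $G$ be vertex-transitive and $M=e^{-\tau L}$. Let $\Delta$ be the maximum of $|M(e_x-e_{x'})|_2$ over adjacent $x,x'$. In cases {\rm(a)} and {\rm(b)} of Theorem \ref{main}, every estimate has mean squared error at least an absolute constant times
\[\sum_{j=2}^n\Big(\frac1{\lambda^2}+\frac{e^{-2\tau s_j}}{\rho^2\Delta^2}\Big)^{-1}.\]
The Gaussian mechanism with equal weights $(\rho\Delta)^{-2}$ has exactly this mean squared error.
\end{cor}

\begin{proof}
The set $\W_\rho$ and the function $w\mapsto\operatorname{tr}S_w$ are convex and invariant under automorphisms of $G$. By averaging, the minimum is attained at equal weights. The largest feasible common weight is $(\rho\Delta)^{-2}$, for which $\operatorname{tr}S_w$ is the displayed sum. Apply Corollary \ref{emd}.
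\end{proof}

We finish by showing that the factor $\sqrt d$ in case (c) is needed. Let $G$ be the complete bipartite graph with $n/2$ vertices on each side, and let $\sigma\in\{\pm1\}^n$ indicate the sides. Let
\[\Omega=\Big\{f\in[0,1]^n:\sum_xf_x=n/2\Big\},\qquad\bar f=(1/2,\dots,1/2).\]
We want to estimate the imbalance $\theta=\ip{\sigma}{f}$. Each vertex has two separate sensors, one reading at time $0$ and the other at time $(2\log2)/n$. On $E$, the Laplacian has eigenvalue $n$ on $\sigma$ and $n/2$ on its orthogonal complement. So, after known affine changes, the two readings at $x$ are
\[y_x=f_x,\qquad y_x'=f_x-\sigma_xt,\qquad\text{where }t=\theta/2n\in[-1/4,1/4].\]

\begin{thm}\label{folding}
Fix $\epsilon\in(0,1]$. Let $\alpha=1/n$, $\delta=n^{-2}$, $\rho=\alpha/\epsilon$ and $\lambda=\sqrt2\rho$. For all large even $n$, the conditions on the prior and on $\delta$ in Theorem \ref{main}(c) hold, and:
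\begin{enumerate}
\item[(i)] every $w\in\W_\rho$ has $\err_w(\sigma)\ge\rho\sqrt n/2$;
\item[(ii)] a one-round protocol with public coins is $(\epsilon,\delta)$-private at radius $\alpha$ on $\Omega$ and has $\E_f|\hat\theta-\theta|=O(\alpha\epsilon^{-4}\log^5n)$ for every $f\in\Omega$.
\end{enumerate}
\end{thm}

By (i) and Theorem \ref{main}(b), every purely private protocol has error at least a constant times $\rho\sqrt n$ on this problem.

\begin{proof}
The conditions hold because $m=2n$ and each coordinate of the prior has standard deviation $O(1/\epsilon n)$.

(i) Let $u=e_x-e_{x'}$ for a uniformly random edge. With probability $2/n$ the edge contains the vertex of sensor $i$, and then $|\ip{g_i}{u}|\ge1/2$. Averaging the constraint that defines $\W_\rho$ gives $\sum_iw_i\le2n/\rho^2$. Since $|\ip{g_i}{\sigma}|\le1$, we have $\ip{\sigma}{S_w^{-1}\sigma}\le2.5n/\rho^2$. By Cauchy--Schwarz, $\ip{\sigma}{S_w\sigma}\ge n\rho^2/2.5$.

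(ii) Put $\eta=\epsilon/(16+8\log(1/\delta))$ and $B=\lceil C'\eta^{-4}\log n\rceil$, for a large absolute constant $C'$. Let $r_*$ be the least power of two that is at least $12\pi B\alpha/n$. For each wavelength $r=1,1/2,\dots,r_*$ and each $\psi\in\{0,\pi/2\}$, run $B$ independent trials. In a trial, public coins choose a uniform vertex $x$ and a uniform phase $\phi\in\{0,\pi/2\}$. The two sensors at $x$ send independent signs with means
\[\eta\cos(2\pi\sigma_xy_x/r+\phi)\qquad\text{and}\qquad\eta\cos(2\pi\sigma_xy_x'/r+\phi+\psi).\]

\emph{Accuracy.} The product of the signs has mean $\frac12\eta^2\cos(2\pi t/r-\psi)$, whichever vertex is chosen. By Hoeffding's inequality, with probability at least $1-n^{-3}$ we learn every $\cos(2\pi t/r)$ and $\sin(2\pi t/r)$ to within $1/10$. This gives $t$ modulo $r$ to within $r/30$. The wavelength $r=1$ locates $t$ itself, and at each halving we choose the candidate nearest to the previous estimate. The final error in $\theta$ is at most $nr_*/15=O(B\alpha)$. After clipping the estimate to the range of $\theta$, the failure event contributes at most $n^{-2}$.

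\emph{Privacy.} Fix $u=f-f'$ with $\|u\|\le\alpha$, so that $|u|_1\le2\alpha$. Each reading at $x$ changes by at most $|u_x|+\alpha/n$. As $\eta\le1/2$, a trial changes the log-likelihood by at most $8\eta\chi$, where
\[\chi=\min\{1,\ \pi(|u_x|+\alpha/n)/r\}.\]
These variables are independent functions of the public coins. They lie in $[0,1]$ and have means at most $3\pi\alpha/(nr)$, which sum over all trials to at most $12\pi B\alpha/(nr_*)\le1$. Thus $\E e^{\sum\chi}\le e^{e-1}$, and $\sum\chi\le2+\log(1/\delta)$ with probability at least $1-\delta$. For all such coins the privacy loss is at most $\epsilon$.
\end{proof}

\section{Appendix}

Two further lemmas are needed for Theorem \ref{main}. The first describes the directions in which the best Gaussian mechanism is inaccurate.

\begin{lemma}\label{dual}
Let $c_1,\dots,c_r\in E$, let $(a_j)$ be a probability vector, and suppose that $\Phi=\min_{w\in\W_\rho}\sum_ja_j\ip{c_j}{S_wc_j}$ is positive. There are $z_1,\dots,z_r\in E$ and a probability measure $\nu$ on the unit ball such that
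\[\sum_j\ip{g_i}{z_j}^2\le\rho^2\!\int\ip{g_i}{u}^2d\nu\ \text{ for all }i,\qquad\sum_j\ip{z_j}{\Lambda^{-1}z_j}\le1,\qquad\sum_j\ip{c_j}{z_j}^2\ge\Phi.\]
\end{lemma}

\begin{proof}
Let $w^*$ be a minimiser, $z_j=\sqrt{a_j/\Phi}\,S_{w^*}c_j$ and $b_i=\sum_j\ip{g_i}{z_j}^2$. Then $\sum_j\sqrt{a_j}\ip{c_j}{z_j}=\sqrt\Phi$, which gives the third inequality by Cauchy--Schwarz. The second follows from
\[\sum_j\ip{z_j}{\Lambda^{-1}z_j}+\sum_iw_i^*b_i=\sum_j\ip{z_j}{S_{w^*}^{-1}z_j}=1.\]
The $i$th partial derivative of the objective at $w^*$ is $-\Phi b_i$. Optimality therefore gives $\ip wb\le\ip{w^*}{b}\le1$ for all $w\in\W_\rho$.

The vectors that lie coordinatewise below $(\rho^2\int\ip{g_i}{u}^2d\nu)_i$ for some $\nu$ form a closed convex set. If $b$ were outside it, a separating functional would be a nonzero $w\ge0$ with
\[\ip wb>\rho^2\max_{\|u\|\le1}\sum_iw_i\ip{g_i}{u}^2>0.\]
Scaling the middle term to one gives $w\in\W_\rho$ with $\ip wb>1$, a contradiction.
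\end{proof}

The second lemma turns a constant overlap between transcript laws into a bound on all the errors together. Fix $\mu=10^{-7}$.

\begin{lemma}\label{uncertainty}
Suppose that $\sum_j\ip{z_j}{\Lambda^{-1}z_j}\le1$. Let $W=X'+h\sum_j\xi_jz_j$, where $h>0$, the $\xi_j$ are standard Gaussians and $X'$ is a centred Gaussian vector in $E$. Let $V\sim N(\bar f,\Lambda')$ with $\Lambda'\succeq\Lambda/2$. Take $V$, $X'$ and the $\xi_j$ to be independent. Put $\Psi_\omega(v)=\E\sqrt{P_{v+W}(\omega)}$, and suppose that
\begin{equation}\label{mass}
\E|\Psi(V)|_2^2\ge\max\{\mu,\ 1-4h^2\}.
\end{equation}
Suppose also that, for $\omega\sim P_{V+W}$, there are estimates with $\Prob(|\hat\theta_j(\omega)-\ip{c_j}{V+W}|>b)\le\mu/4$ for every $j$. Then $\sum_j\ip{c_j}{z_j}^2=O(b^2)$, with an absolute constant.
\end{lemma}

\begin{proof}
Let $p$ be the density of $V$. Let $\mathsf m$ be the measure on pairs $(v,\omega)$ with density $\Psi_\omega(v)^2p(v)$. Its total mass is at least $\mu$. By Jensen's inequality it is dominated by the joint law of $(V,\omega)$.

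\emph{The estimates are accurate under $\mathsf m$.} Fix $j$, and let $s^2=\Var\ip{c_j}{W}$. Given $v$ and $\omega$, the event $I=\{|\hat\theta_j(\omega)-\ip{c_j}{v+W}|\le b\}$ has probability at most $b/s$ over $W$. Splitting on $I$ and using Cauchy--Schwarz,
\[\Psi_\omega(v)\le\big((b/s)\,\E P_{v+W}(\omega)\big)^{1/2}+\big(\E[P_{v+W}(\omega)\mathbf 1_{I^c}]\big)^{1/2}.\]
Taking $L^2$ norms over $(V,\omega)$, with counting measure in $\omega$, gives $\sqrt\mu\le\sqrt{b/s}+\sqrt{\mu/4}$. Thus $s\le4b/\mu$. Put $b'=9b\mu^{-3/2}$ and $\mathrm e_j=\hat\theta_j(\omega)-\ip{c_j}{v}$. Chebyshev's inequality for $\ip{c_j}{W}$ gives $\mathsf m(|\mathrm e_j|\ge b')\le\mu/4+\mu/4$. Hence $\mathsf m(|\mathrm e_j|<b')\ge\mu/2$.

\emph{The function $\Psi$ is smooth.} Let $\partial_j$ be the derivative along $z_j$. Shifting the density of $\xi_j$ gives $\partial_j\Psi(v)=h^{-1}\E[\xi_j\sqrt{P_{v+W}}]$. The variables $1,\xi_1,\dots,\xi_r$ are orthonormal, so Bessel's inequality gives
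\[|\Psi(v)|_2^2+h^2\sum_j|\partial_j\Psi(v)|_2^2\le1.\]
By \eqref{mass}, $\sum_j\E|\partial_j\Psi(V)|_2^2\le4$. Also $\E(\partial_j\log p(V))^2\le2\ip{z_j}{\Lambda^{-1}z_j}$.

\emph{Integration by parts.} Let $\varphi$ clip its argument to $[-b',b']$. Integrating along $z_j$ for each $\omega$ gives
\[\ip{c_j}{z_j}\,\mathsf m(|\mathrm e_j|<b')=\sum_\omega\int\varphi(\mathrm e_j)\,\partial_j(\Psi_\omega^2p)\,dv.\]
Since $|\Psi(v)|_2\le1$, it follows that
\[\frac\mu2|\ip{c_j}{z_j}|\le b'\Big(2\big(\E|\partial_j\Psi(V)|_2^2\big)^{1/2}+\big(2\ip{z_j}{\Lambda^{-1}z_j}\big)^{1/2}\Big).\]
Squaring and summing gives $\sum_j\ip{c_j}{z_j}^2\le36(2b'/\mu)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Reduction to finitely many functionals.} Put $\gamma=\gamma(M)$ in case (c) and $\gamma=1$ otherwise. It suffices to find $w\in\W_{\rho/\gamma}$ with $\ip{c}{S_wc}=O(1)$ for all $c$ such that $\err_\Pi(c)<1$. Indeed, $w/\gamma^2\in\W_\rho$ and $S_{w/\gamma^2}\preceq\gamma^2S_w$, and both errors are homogeneous in $c$. By compactness of $\W_{\rho/\gamma}$, it suffices to treat a finite list $c_1,\dots,c_r$. As $w\mapsto\ip{c}{S_wc}$ is convex, the minimax theorem reduces this to showing that
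\[\Phi=\min_{w\in\W_{\rho/\gamma}}\sum_ja_j\ip{c_j}{S_wc_j}=O(1)\]
for every probability vector $(a_j)$. Assume $\Phi>0$, and take $z_j$ and $\nu$ from Lemma \ref{dual} at radius $\rho/\gamma$. Let $Z=\sum_j\xi_jz_j$, and note that $\Cov Z\preceq\Lambda$. We will verify the hypotheses of Lemma \ref{uncertainty} with $b=16/\mu$. This gives $\Phi\le\sum_j\ip{c_j}{z_j}^2=O(1)$.

Let $p_0$ be the mass that $N(\bar f,2\Lambda)$ gives to the complement of $\Omega$. If a point $x$ is outside the convex set $\Omega$, then so is one of $x\pm x'$, for every $x'$. It follows that
\begin{equation}\label{outside}
N(\bar f,\Lambda'')(\Omega^c)\le2p_0\qquad\text{whenever }\Lambda''\preceq2\Lambda.
\end{equation}
By Markov's inequality, for small $c_0$ there are estimates that satisfy, under the prior,
\begin{equation}\label{accurate}
\Prob(|\hat\theta_j-\ip{c_j}{f}|>b)\le\mu/16+2p_0\le\mu/8.
\end{equation}

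\emph{Cases {\rm(b)} and {\rm(c)}.} In case (b) let $X\sim N(0,\rho^2\Sigma_\nu)$. In case (c) let $X$ be $\rho/\gamma$ times the Gaussian vector in the definition of $\gamma(M)$, so that $\E\|X\|^2\le\rho^2$. Take $X$ independent of $Z$. In both cases
\[\Var\ip{g_i}{Z}\le\Var\ip{g_i}{X}\quad\text{for all }i.\]
Moreover (A1) gives $\E\ip{X}{\Lambda^{-1}X}\le1$, so $\Cov X\preceq\Lambda$. Set
\[W=(X+Z)/2,\qquad h=1/2,\qquad\Lambda'=\Lambda-\Cov W\succeq\Lambda/2.\]
Then $V+W$ has the law of the prior, so \eqref{accurate} supplies the estimates. The variance of $\ip{g_i}{W}$ is between a quarter and a half of that of $\ip{g_i}{X}$. The law of $\ip{g_i}{W}$ is therefore at most twice that of $\ip{g_i}{X}$.

Call $v$ \emph{good} if $v\in\Omega$ and $\Prob(v+X\notin\Omega)\le8p_0$. By \eqref{outside} and Markov's inequality, $V$ is good with probability at least $1/2$. Lemma \ref{reference} applies to every good $v$, provided $c_0\le c_1/9$. In case (b) we use part (ii), together with \eqref{ellipsoid}. In case (c) we use part (i). There $\|X\|/\rho$ is a $1$-Lipschitz function of a standard Gaussian vector, because $\E\ip{\varphi}{X}^2\le\rho^2$ for every $\varphi$ of dual norm one. Its mean is at most one, so $\E e^{\|X\|/\rho}\le e^{3/2}<5$.

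Lemma \ref{transfer} with $F=v+X$ and $F'=v+W$ now gives $|\Psi(v)|_2\ge10^{-3}$ for every good $v$. Thus $\E|\Psi(V)|_2^2\ge\mu$. Since $h=1/2$, this is \eqref{mass}.

\emph{Case {\rm(a)}.} Take $\Lambda'=\Lambda$ and $W=hZ$, with $h$ small and still to be chosen. As $h\to0$, the law of $V+W$ tends to the prior in total variation, so \eqref{accurate} supplies the estimates. Relative entropy bounds the squared Hellinger distance, so
\[1-|\Psi(v)|_2^2\le\E\big|\sqrt{P_{v+W}}-\sqrt{P_v}\big|_2^2\le\E D(P_v\|P_{v+W}).\]
It remains to find arbitrarily small $h$ with $\E D(P_V\|P_{V+hZ})\le h^2$.

Let $D_i(t)=\E D(P[MV]\,\|\,P[MV+te_i])\ge0$. By \eqref{product}, for every $u\in E$,
\begin{equation}\label{additive}
\sum_iD_i(\ip{g_i}{u})=\E D(P_V\|P_{V+u})\le\|u\|^2/(2\rho^2).
\end{equation}
In particular $k_i(t)=(D_i(t)+D_i(-t))/t^2$ is bounded. Let $\log h$ be uniform on $[-2N,-N]$, and let $\kappa_i=\E_hk_i(h)$. For every $\beta\ne0$,
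\[|\E_hk_i(\beta h)-\kappa_i|\le\|k_i\|_\infty\,\big|\log|\beta|\big|/N.\]
Below, $O(1/N)$ may depend on everything except $N$. Apply \eqref{additive} to $\pm hu$, divide by $h^2$, and average over $h$ and $u\sim\nu$. This gives
\[\sum_i\kappa_i\int\ip{g_i}{u}^2d\nu\le\rho^{-2}+O(1/N).\]
The identity in \eqref{additive}, the symmetry of $Z$ and Lemma \ref{dual} then give
\[\E_h\big[h^{-2}\,\E D(P_V\|P_{V+hZ})\big]=\frac12\sum_i\kappa_i\,\E\ip{g_i}{Z}^2+O(1/N)\le\frac12+O(1/N).\]
For large $N$, some $h\le e^{-N}$ therefore has the required property.
\end{proof}

\end{document}
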